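\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tac}{\T_{\rm acyc}}
\newcommand{\Trec}{\T_{\rm rec}}
\newcommand{\Tun}{\T_{\rm uniq}}
\newcommand{\Tpol}{\T_{\rm pol}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\Lfo}{\mathcal{L}^{\rm fo}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Viol}{\operatorname{Viol}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\again}[2]{\bigskip\noindent{\bf Theorem~\ref{#1}:} {\em #2}\medskip}

\title{Axiomatizing First-Order Causal Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
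Halpern axiomatized propositional reasoning about structural equations and left the first-order case open. That case is settled here for a language that quantifies over variables and values, compares counterfactual worlds, and allows every intervention it can define. Sound and strongly complete finitary axiomatizations are given for (1) arbitrary models, (2) acyclic models, and (3) acyclic models in which every intervention has a unique solution. For the remaining class, where solutions are unique but feedback is allowed, no effective axiomatization exists. Its validity problem is equivalent to that of full second-order logic, even when all variables are binary. The problem is already $\Pi^1_1$-hard for formulas that set at most two variables at a time.
\end{abstract}

\section{Introduction}

Many causal claims involve quantifiers. An epidemiologist assumes that treating one person has no effect on anyone who lives far away. An economist asks what would have happened had everyone below some income received a subsidy. Neither has a fixed list of variables in mind, and the second intervention is described by a condition, which may itself be counterfactual.

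The standard completeness theorems do not cover such claims. Extending work of Galles and Pearl (1998), Halpern (2000) axiomatized three classes of structural-equations models: recursive models, models with a unique solution under every intervention, and arbitrary models. His languages are propositional, and his axioms list the variables and their values. He ended with the observation that causal reasoning in general calls for first-order features.

In this paper, I give a first-order causal language and determine for which classes it can be axiomatized. With infinitely many variables, absence of feedback no longer guarantees a unique solution, so there are four classes to consider.
\begin{center}
\begin{tabular}{l|cc}
 & any number of solutions & unique solutions\\ \hline
no feedback & complete axiomatization & complete axiomatization\\
feedback allowed & complete axiomatization & as hard as second-order logic
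\end{tabular}
\end{center}
Thus the smallest and the largest of Halpern's three classes have complete first-order calculi, and the one between them has none. There is even a sentence that is valid in the unique-solution models exactly if the continuum hypothesis holds.

The positive and negative results turn on the same question. A consistent theory tells us what the equations do in countably many worlds. A causal model must specify them in all worlds, without creating new solutions to the interventions that the theory describes. If solutions are to be unique, it must also supply exactly one solution to each of the uncountably many interventions that the theory cannot mention. I show that the latter can always be done when there is no feedback. With feedback, a single sentence can make it impossible unless the domain contains a full power set.

Earlier extensions of Halpern's theorems are propositional. Briggs (2012) treats iterated interventions. Ibeling and Icard (2019) axiomatize a quantifier-free language for computable models with infinitely many variables. The closest work is that of Halpern and Peters (2022), who allow infinite signatures. Their language has no quantifiers either, and their results for infinite signatures concern generalized models, whose outcomes need not come from equations. There are first-order logics of actual causation in the tradition of the situation calculus (e.g., Liu, Khan, Belle, \& Lesp\'erance, 2026), but they have a different semantics. The negative results here are in the spirit of those of Abadi and Halpern (1994) for probability and of Kocurek, Walsh, and Weiss (2026) for Stalnaker's quantified conditional logic. The latter concern a different logic, since unique-solution models need not obey the closest-world axioms (Halpern, 2013).

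Section~\ref{syntax} defines the models and the language. Section~\ref{axioms} gives the axiomatizations, Section~\ref{decision} the lower bounds, and Section~\ref{conclusion} some remaining questions. The longer proofs are in the appendix. I work in ZFC throughout.

\section{Syntax and Semantics}\label{syntax}

Fix a first-order vocabulary with countably many relation and function symbols of each arity, among them binary relation symbols $R$ and $\prec$.

\subsection{Causal Models}

A {\em signature\/} $\Sig$ is a structure for this vocabulary, with domain $D$, in which each set $R(a)=\{b: R(a,b)\}$ is nonempty. Each $a\in D$ is regarded as an endogenous variable with range $R(a)$. A variable with only one value is {\em inert}; inert elements can serve as people, times, or numbers. Ranges may be infinite. As is now customary, the context is held fixed, so the exogenous facts are part of $\Sig$.

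A {\em world\/} is a function $w$ on $D$ with $w(a)\in R(a)$ for all $a$. An {\em intervention\/} is the restriction of a world to an arbitrary subset of $D$. A {\em causal model\/} is a pair $T=(\Sig,F)$, where, for each $a\in D$, the {\em equation\/} $F_a$ maps worlds to $R(a)$, and $F_a(w)$ does not depend on $w(a)$. The set of variables {\em violated\/} by $w$ is
$$\Viol(w)=\{a: w(a)\ne F_a(w)\}.$$
A world $w$ {\em solves\/} an intervention $I$ if $I\subseteq w$ and $\Viol(w)\subseteq\dom I$. Write $w_{\prec a}$ and $w_{\preceq a}$ for the restrictions of $w$ to $\{b:b\prec a\}$ and $\{b:b\preceq a\}$. The four classes are:
\begin{enumerate}
\item $\T$: all causal models;
\item $\Tac$: the models where $\prec$ is a strict total order on $D$ and $F_a(w)$ depends only on $w_{\prec a}$;
\item $\Tun$: the models where every intervention has exactly one solution;
\item $\Trec=\Tac\cap\Tun$.
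\end{enumerate}
For finite $D$, both $\Tac$ and $\Trec$ give Halpern's recursive models. In general the order need not be well founded, so time may be dense or have no beginning.

\begin{example}
Take variables $X_n$, $n\in\mathbb{Z}$, with range $\{0,1,2\}$. The equations $X_n=X_{n-1}$ are acyclic and have three solutions. Now let $X_n$ be $2$ if $X_{n-1}=1$ and $0$ otherwise, unrolling one of Halpern's examples. A variable that is not set never has value $1$. It therefore has value $2$ just when its predecessor is set to $1$. This model is in $\Trec$.
\end{example}

\subsection{Syntax}

The language $\Lfo$ has {\em object variables\/} $x,y,\ldots$ and {\em world variables\/} $s,t,\ldots$. Terms are built as usual, with world variables acting as unary function symbols; $s(x)$ is the value of $x$ in world $s$. Formulas are built from atomic formulas, including equalities, by the Boolean connectives, quantification over objects, and the following rule. If $\theta$ and $\varphi$ are formulas, then $\alpha=(x\gets y:\theta)$ is a {\em policy\/} and
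$$[\alpha]_s\,\varphi$$
is a formula. It is read ``if each $x$ is set to the $y$ specified by $\theta$, then every solution $s$ satisfies $\varphi$''. The policy binds $x$ and $y$ in $\theta$, and the box binds $s$ in $\varphi$. Formulas that differ only in their bound variables are identified, and $s$ is always taken not to be free in $\alpha$. As usual, $\langle\alpha\rangle_s$ abbreviates $\neg[\alpha]_s\neg$, and a {\em sentence\/} has no free variables of either kind.

I write $\alpha(x,y)$ for the formula saying that $y$ is the unique element of $R(x)$ that satisfies $\theta$. For terms $e_i,e_i'$, the list $e_1\gets e_1',\ldots,e_k\gets e_k'$ stands for the policy with $\theta=\bigvee_i(x=e_i\wedge y=e_i')$. Hence $\Lfo$ includes Halpern's language $\mathcal{L}^+$ for a fixed context.

For example, let $V(i)$ and $Y(i)$ be the variables recording whether person $i$ is vaccinated and falls ill. The sentence
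$$[\,]_s\,[x\gets y:\exists i\,(x=V(i)\wedge s(Y(i))=1\wedge y=1)]_t\ \forall i\ t(Y(i))=0$$
says that nobody would have fallen ill had those who actually did been vaccinated. The nested counterfactual $Y_{1,M_0}=1$ of mediation analysis (Pearl, 2001) is
$$[X\gets0]_s\,[X\gets1,M\gets s(M)]_t\ t(Y)=1.$$

I also consider a small fragment. The language $\Lfo_2$ is the closure, under connectives and quantifiers, of the atomic formulas without world variables and the formulas
$$[e_1\gets e_1',\ldots,e_k\gets e_k']_s\ s(e)=e',\qquad k\le2,$$
where the terms $e,e',e_i,e_i'$ contain no world variables.

\subsection{Semantics}

An assignment maps object variables to elements of $D$ and world variables to worlds. Atomic formulas, connectives, and quantifiers are interpreted as in first-order logic. A policy $\alpha$ denotes the intervention consisting of the pairs that satisfy $\alpha(x,y)$. The formula $[\alpha]_s\varphi$ is true if $\varphi$ is true whenever $s$ is reassigned to a solution of that intervention. Boxes always refer to the equations of the given model; to iterate interventions, one combines them into a single policy.

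\section{Complete Axiomatizations}\label{axioms}

Two abbreviations are needed. Let $s_{-x}$ be the policy that sets every $z\ne x$ to $s(z)$, and put
\begin{align*}
\Eq(s,x,y)&:=\langle s_{-x}\rangle_t\ t(x)=y,\\
\Sol_\alpha(s)&:=\forall x\,\bigl(\alpha(x,s(x))\vee(\neg\exists y\,\alpha(x,y)\wedge\Eq(s,x,s(x)))\bigr).
\end{align*}
The first says that $F_x(s)=y$, and the second that $s$ solves $\alpha$. The axiom schemes are these.
\begin{itemize}
\item[E0.] The axioms of first-order logic with equality, for all terms and formulas of $\Lfo$.
\item[E1.] $R(x,s(x))$ \hfill (definiteness)
\item[E2.] $[\alpha]_s\Sol_\alpha(s)$ \hfill (effectiveness and composition)
\item[E3.] $(\Sol_\alpha(t)\wedge[\alpha]_s\varphi)\imp\varphi[t/s]$ \hfill (reversibility)
\item[E4.] $([\alpha]_s\varphi\wedge[\alpha]_s(\varphi\imp\psi))\imp[\alpha]_s\psi$ \hfill (distribution)
\item[E5.] $(\forall x\exists y\,\alpha(x,y))\imp\langle\alpha\rangle_s\mathit{true}$ \hfill (total interventions)
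\item[E6.] $\exists!y\ \Eq(s,x,y)$ \hfill (functionality)
\item[E7.] $\prec$ is a strict total order, and\\
$(\forall z(z\prec x\imp s(z)=t(z))\wedge\Eq(s,x,y))\imp\Eq(t,x,y)$ \hfill (acyclicity)
\item[E8.] $\langle\alpha\rangle_s[\alpha]_t\forall x\ s(x)=t(x)$ \hfill (unique solutions)
\end{itemize}
The rules are modus ponens and two forms of generalization.
\begin{itemize}
\item[G1.] From $\psi\imp\varphi$ infer $\psi\imp\forall x\varphi$, if $x$ is not free in $\psi$.
\item[G2.] From $\psi\imp\varphi$ infer $\psi\imp[\alpha]_s\varphi$, if $s$ is not free in $\psi$.
\end{itemize}

E2 and E3 play the roles of the three axioms of Galles and Pearl. E2 says that a solution respects the intervention, and survives when all variables but one are frozen at their values. E3 says that, conversely, a world with these properties is a solution.

E7 replaces Halpern's axiom that forbids cycles in the ``affects'' relation. That relation is too weak here, since an equation can depend on infinitely many variables jointly without being affected by any one of them. E7 does not fix an order in advance. The interpretation of $\prec$ varies with the model, so a sentence without $\prec$ is valid in $\Trec$ exactly if it holds in all models that are recursive under some order.

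Let $\AX$ consist of E0--E6 and the rules. Let $\AX_{\rm acyc}$ add E7, let $\AX_{\rm uniq}$ add E8, and let $\AX_{\rm rec}$ add both. A system is {\em strongly complete\/} for a class if, whenever a sentence $\varphi$ holds in all models in the class that satisfy a set $\Sigma$ of sentences, the system proves $\psi\imp\varphi$ for some finite conjunction $\psi$ of members of $\Sigma$.

\begin{theorem}\label{main}
$\AX$, $\AX_{\rm acyc}$, and $\AX_{\rm rec}$ are sound and strongly complete for $\Lfo$ with respect to $\T$, $\Tac$, and $\Trec$, respectively.
\end{theorem}

The proof is in the appendix. For $\T$ and $\Trec$ it gives a model with a countable domain. Note that in $\Trec$ {\em all\/} interventions have unique solutions, whether or not the language can describe them.

One would expect $\AX_{\rm uniq}$ to be complete for $\Tun$. It is sound for that class, but the class that it axiomatizes is larger. Let $\Tpol$ consist of the models where every policy without free world variables has exactly one solution, under every assignment.

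\begin{theorem}\label{pol}
$\AX_{\rm uniq}$ is sound and strongly complete for the sentences of $\Lfo$ with respect to $\Tpol$.
\end{theorem}

This too is proved in the appendix. A model in $\Tpol$ with only finitely many non-inert variables is in $\Tun$. So $\AX_{\rm uniq}$ does suffice for $\Tun$ when the premises put a finite bound on the number of non-inert variables, whatever their ranges may be.

\section{The Decision Problem}\label{decision}

By Theorem~\ref{main}, the logics of $\T$, $\Tac$, and $\Trec$ are compact, and their valid sentences are recursively enumerable. Since they include first-order logic, these validity problems are r.e.-complete. I now show that $\Tun$ has neither property. Call a model {\em binary\/} if every range is $\{0,1\}$. Both lower bounds rest on the fact that a world we can describe constrains the solutions of interventions we cannot.

\begin{lemma}\label{block}
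In a model in $\Tun$, suppose that $v$ solves $I$, that $w\supseteq I$, and that $B=\Viol(w)-\dom I$ is nonempty. Then $v$ and $w$ differ somewhere on $B$.
\end{lemma}
\begin{proof}
Otherwise both solve $I\cup w|_B$, so $v=w$. But $v$ violates nothing in $B$.
\end{proof}

Let $\nu_0$ be a first-order sentence saying that $<$ is a total order with least element $0$, that $n+1$ is the immediate successor of $n$, that every element but $0$ is a successor, and that every range is $\{0,1\}$, where $1$ is the successor of $0$. Let $\nu\in\Lfo_2$ be the conjunction of $\nu_0$ and
\begin{align}
&\forall n\ \ [\,]_s\ s(n)=1,\label{n1}\\
&\forall n\ \ [n\gets0]_s\ s(n+1)=0,\label{n2}\\
&\forall n\,\forall k\ \bigl(k\ne n+1\imp[n\gets0,\ n+1\gets1]_s\ s(k)=0\bigr).\label{n3}
\end{align}

\begin{lemma}\label{omega}
A signature satisfying $\nu_0$ carries a model of $\nu$ in $\Tun$ if and only if $<$ has order type $\omega$.
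\end{lemma}
\begin{proof}
The model on $\omega$ is built in the appendix. If the order type is not $\omega$, there are elements $d_0,d_1,\ldots$ with $d_i=d_{i+1}+1$. Suppose that there is a model of $\nu$ in $\Tun$. Let $I$ set the $d_i$ with even $i$ to $0$, and let $J$ do the same for odd $i$. Let $v$ and $v'$ be their solutions.

For odd $i$, let $w$ be the world that is $1$ at $d_i$ and $0$ elsewhere. By (\ref{n3}), $\Viol(w)\subseteq\{d_{i+1},d_i\}$, and then, by (\ref{n2}), $d_i\in\Viol(w)$. Lemma~\ref{block} gives $v(d_i)=0$. Hence $v\supseteq J$, and symmetrically $v'\supseteq I$. Both worlds solve $I\cup J$, so $v=v'$ and $\Viol(v)\subseteq\dom I\cap\dom J=\emptyset$. This contradicts (\ref{n1}).
\end{proof}

\begin{theorem}\label{weak}
Validity in $\Tun$ is $\Pi^1_1$-hard for $\Lfo_2$, even over binary models. In particular, it has no recursively enumerable axiomatization. Compactness also fails.
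\end{theorem}
\begin{proof}
Let $\delta$ state the recursion equations for addition and multiplication, and let $\psi$ be an arithmetical sentence with an extra predicate $Q$. By Lemma~\ref{omega}, $(\nu\wedge\delta)\imp\psi$ is valid exactly if $\psi$ holds in the natural numbers for every $Q$. For the last claim, consider $\{\nu,\ c>0,\ c>1,\ldots\}$.
\end{proof}

For the full language, the complexity can be determined exactly.

\begin{theorem}\label{second}
Validity of sentences of $\Lfo$ in $\Tun$ is many-one equivalent to validity in full second-order logic. The same holds for the binary models in $\Tun$.
\end{theorem}

The proof, given in the appendix, constructs a sentence that forces every subset of one part of the domain to be coded by an element of another. There is a second-order sentence that is valid exactly if the continuum hypothesis holds (V\"a\"an\"anen, 2001), and the reduction turns it into a causal sentence with the same property.

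\section{Conclusion}\label{conclusion}

In Halpern's propositional setting, acyclicity and uniqueness of solutions can each be captured by axioms. In the first-order setting, acyclicity can be captured, with or without uniqueness, but uniqueness alone cannot. A modeler who wants both feedback and a complete calculus can assume unique solutions just for the interventions that can be described, as in Theorem~\ref{pol}.

The positive results use the freedom in the usual definition of a causal model. If $\prec$ were required to be a well-order, a first-order sentence would force it to have type $\omega$, and completeness would be lost. Also, although the equations constructed for $\T$ are Borel, those for $\Tac$ and $\Trec$ rely on the axiom of choice. I do not know whether the recursive models with countable domains and Borel equations have an axiomatizable logic. Nor do I know the exact complexity of $\Lfo_2$ over $\Tun$.

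\appendix
\section{Proofs}

\again{main}{$\AX$, $\AX_{\rm acyc}$, and $\AX_{\rm rec}$ are sound and strongly complete for $\Lfo$ with respect to $\T$, $\Tac$, and $\Trec$, respectively.}

Soundness is immediate from the meanings of $\Eq$ and $\Sol_\alpha$. For completeness, we must find a model of each consistent set of sentences. The first step follows Henkin (1950) and defines the equations in countably many worlds. The main work is to extend them.

\subsection{Partial Models}

A {\em partial model\/} $P=(\Sig,W,F)$ is like a causal model, except that the equations are defined only on a nonempty set $W$ of worlds. Truth in $P$ is defined as before, with world variables and solutions restricted to $W$. ``Definable'' means definable in $P$ by a formula of $\Lfo$ with parameters from $D$ and $W$. Say that $P$ is
\begin{itemize}
\item {\em closed\/} if every definable world is in $W$;
\item {\em acyclic\/} if $\prec$ is a strict total order and, on $W$, $F_a(w)$ depends only on $w_{\prec a}$;
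\item {\em single-valued\/} if every definable intervention has exactly one solution in $W$.
\end{itemize}
If $P$ is closed, then changing finitely many values of a member of $W$, or splicing two members along a definable set, gives a member of $W$.

A causal model $T$ over $\Sig$ {\em completes\/} $P$ if its equations agree with $F$ on $W$ and all solutions in $T$ of definable interventions lie in $W$. An induction on formulas then shows that $T$ and $P$ satisfy the same formulas under assignments into $D$ and $W$.

\begin{lemma}\label{henkin}
A set $\Sigma$ of sentences that is consistent with one of the four systems holds in a closed partial model with $D$ and $W$ countable. This partial model is acyclic if the system includes E7, and single-valued if it includes E8.
\end{lemma}
\begin{proof}
Extend $\Sigma$ to a maximal consistent set $\Gamma$ of formulas, deciding one formula at a time. On adding $\neg\forall x\varphi$, add $\neg\varphi[y/x]$ for a fresh $y$. On adding $\neg[\alpha]_s\varphi$, add $\Sol_\alpha(t)\wedge\neg\varphi[t/s]$ for a fresh $t$. The latter step preserves consistency. Otherwise $\psi\imp(\Sol_\alpha(t)\imp\varphi[t/s])$ would be provable for a conjunction $\psi$ of formulas already present, and G2, E2, and E4 would give $\psi\imp[\alpha]_s\varphi$. Membership in $\Gamma$ respects the connectives and quantifiers in the usual way. By E3 and the choice of witnesses,
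\begin{equation}\label{box}
[\alpha]_s\varphi\in\Gamma\quad\mbox{iff}\quad\varphi[t/s]\in\Gamma\mbox{ for all $t$ with }\Sol_\alpha(t)\in\Gamma.
\end{equation}

Let $\Sig$ be the structure of terms modulo equality in $\Gamma$. By E1, each world variable $s$ determines a world $w_s$. Let $W$ be the set of these worlds. Define $F_a(w_s)$ to be the $b$ with $\Eq(s,a,b)\in\Gamma$. By E6 there is exactly one such $b$, and by (\ref{box}) it lies in $R(a)$. If $w_s$ and $w_{s'}$ agree off $a$, then $\Sol_{s_{-a}}(t)\in\Gamma$ iff $\Sol_{s'_{-a}}(t)\in\Gamma$, by first-order reasoning. So (\ref{box}) shows that $F_a$ is well defined and ignores the value of $a$.

Under the assignment sending $x$ to its class and $s$ to $w_s$, a formula is true iff it is in $\Gamma$. This follows by induction on the number of logical operators, counting those inside policies. In the case of a box, the induction hypothesis shows that $\alpha$ denotes $I=\{(a,b):\alpha(a,b)\in\Gamma\}$. By the definition of $F$, $w_t$ solves $I$ iff $\Sol_\alpha(t)\in\Gamma$, so (\ref{box}) applies. All parameters are named by terms or world variables. Therefore E5, E7, and E8 give the three stated properties.
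\end{proof}

\subsection{Arbitrary Models}

Completeness of $\AX$ follows from Lemma~\ref{henkin} and the next lemma. The idea is to place a copy of Yablo's (1993) paradox wherever an unwanted solution could arise.

\begin{lemma}\label{yablo}
Every countable closed partial model has a completion.
\end{lemma}
\begin{proof}
For a definable intervention $I$, let $S_I$ be the set of non-inert variables outside $\dom I$. If $S_I$ is finite, then every world extending $I$ is definable, and so lies in $W$. There are countably many other definable $I$. For each of them choose distinct variables $a_{I,0},a_{I,1},\ldots$ in $S_I$, using no variable twice overall. Label two values of each chosen variable $0$ and $1$.

Keep the equations on $W$. For $w\notin W$, let $F_{a_{I,n}}(w)$ be $1$ if $w(a_{I,m})=0$ for all $m>n$, and $0$ otherwise. Let all other equations be constant outside $W$. Changing one value never moves a world into or out of $W$, so $F_a$ still ignores the value of $a$.

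Suppose that $w\notin W$ solves one of these $I$. If $w(a_{I,n})=1$, then $w$ is $0$ at all later terms, so it violates $a_{I,n+1}$. Hence $w$ is $0$ at all terms, and it violates $a_{I,0}$. This is a contradiction.
\end{proof}

\subsection{Acyclic Extensions}\label{scheme}

The other two classes use a common construction. Let $P$ be closed and acyclic. A function $u$ on an initial segment of $(D,\prec)$ is {\em known\/} if, for each $a\in\dom u$, some member of $W$ extends $u_{\preceq a}$. In that case $F_a(u)$ is well defined for $a\in\dom u$. A known $u$ is a {\em partial solution\/} of $I$ if, for all $a\in\dom u$, we have $u(a)=I(a)$ when $a\in\dom I$ and $u(a)=F_a(u)$ otherwise. For a world $w$, let $C(w)$ be the largest initial segment on which $w$ is known. By closure, $a\in C(w)$ iff some member of $W$ extends $w_{\prec a}$.

Let $L$ be a nonempty final segment of $D$. A statement about elements of $L$ holds {\em initially\/} if, for some $b\in L$, it holds for all $a\in L$ with $a\preceq b$. A subset of $L$ is {\em coinitial\/} if it has an element $\preceq b$ for each $b\in L$. If $L$ has no least element, two worlds on $L$ have the same {\em germ\/} when they agree initially, and a system $G$ of equations for the variables in $L$ is {\em remote\/} when each $G_a(w)$ depends only on the germ of $w$. If $L$ has a least element, ``remote'' means constant.

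Suppose that a remote system $G^u$ on $D-\dom u$ is given for every known $u$ with $\dom u\ne D$. For any world $w$, put $u=w|_{C(w)}$ and define
\begin{equation}\label{ext}
F_a(w)=\begin{cases}F_a(u)&\mbox{if }a\in C(w),\\ G^u_a(w|_{D-C(w)})&\mbox{otherwise.}\end{cases}
\end{equation}
This extends the equations of $P$, and the resulting model is in $\Tac$. Indeed, $w_{\prec a}$ determines whether $a\in C(w)$. If $a\notin C(w)$, it also determines $C(w)$, $u$, and, when $D-C(w)$ has no least element, the germ of $w$ there.

\subsection{Recursive Models}

For $\Trec$, we need remote systems that have unique solutions and are compatible with $P$. They are built from the following binary system.

\begin{lemma}\label{sources}
There are equations $g_0,g_1,\ldots$ for binary variables $0,1,\ldots$ such that every intervention has a unique solution, and both $0^\omega$ and $1^\omega$ violate every variable.
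\end{lemma}
\begin{proof}
Start with $g_0=0$ and $g_{k+1}(z)=1-z(k)$. Solutions exist and are unique, by induction on $k$. The world $1^\omega$ violates every variable, and $e_k=1^k0^\omega$ violates every variable but $k$. For each $k$, change $g_k$ to $1$ at $e_k$ and $e_{k+1}$, which differ only at $k$. Now $e_0$ violates every variable, and $e_{k+1}$ violates every variable but $k$. An intervention that leaves two or more variables unset is solved by no $e_k$, before or after the change, so it keeps its solution. An intervention that leaves at most one variable unset has a unique solution in any causal model.
\end{proof}

\begin{lemma}\label{germ}
Let $P$ be countable, closed, acyclic, and single-valued. Let $u$ be known, and suppose that $L=D-\dom u$ is nonempty and has no least element. There is a remote system $G$ on $L$ such that
\begin{itemize}
\item[(a)] every intervention on $L$ has exactly one solution under $G$;
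\item[(b)] for each $h\in W$ extending $u$, it holds initially that $G_a(h|_L)=h(a)$ iff $F_a(h)=h(a)$.
\end{itemize}
\end{lemma}
\begin{proof}
Among the members of $W$ that extend $u$, choose one for each germ on $L$ that occurs, and list them as $h_0,h_1,\ldots$. The list may be finite or empty. By acyclicity and remoteness, it suffices to arrange (b) for these worlds.

\smallskip\noindent{\em Step 1: witnesses.} For $i<j$, call $a\in L$ a {\em witness\/} if $h_i(a)\ne h_j(a)$ and at least one of $h_i,h_j$ violates $a$. The witnesses are coinitial. To see this, fix $b\in L$, and let $\Delta$ be the nonempty set of $a\preceq b$ at which $h_i$ and $h_j$ differ. Let $h'\in W$ agree with $h_j$ up to and including $b$, and with $h_i$ afterwards. If $\Delta$ contained no witness, then $h_i$ and $h'$ would be distinct solutions of the definable intervention $h_i|_{D-\Delta}$.

A witness is violated by $h_i$ only, by $h_j$ only, or by both. For each pair $i<j$, fix one of these three types that occurs coinitially. Choose coinitial sets $B_{ijk}$, $k\in\omega$, of witnesses of that type, with all the sets $B_{ijk}$ pairwise disjoint. This can be done by meeting the countably many requirements ``$B_{ijk}$ has an element below $b$'' one at a time, since a coinitial set has infinitely many elements below each $b$. Put $B_{ij}=B_{ji}=\bigcup_kB_{ijk}$ and $B_i=\bigcup_{j\ne i}B_{ij}$.

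\smallskip\noindent{\em Step 2: one system for each pair.} Fix $i<j$. Let $U_k$ be an ultrafilter on $B_{ijk}$ containing all the sets $\{a\in B_{ijk}:a\preceq b\}$, $b\in L$. Define $\pi(w)\in\{0,1\}^\omega$ by letting $\pi(w)(k)=1$ iff $w$ agrees with $h_i$ on a set in $U_k$. Then $\pi(w)$ depends only on the germ of $w$, and $\pi(h_i)=1^\omega$ and $\pi(h_j)=0^\omega$. According to the type fixed in Step 1, let $g$ be constantly $0$, constantly $1$, or the system of Lemma~\ref{sources}, respectively. For $a\in B_{ijk}$, put
$$G^0_a(w)=\begin{cases}h_i(a)&\mbox{if }g_k(\pi(w))=1,\\ h_j(a)&\mbox{otherwise.}\end{cases}$$
On $B_{ij}$, each of $h_i$ and $h_j$ violates the same variables under $G^0$ as under $F$.

These equations involve only $B_{ij}$, and I claim that each intervention $I$ on $B_{ij}$ has exactly one solution. If $\dom I\cap B_{ijk}\in U_k$, then $\pi(w)(k)$ is the same for all $w\supseteq I$; call this value $\bar I(k)$. Leave $\bar I(k)$ undefined for the other $k$. For $z\in\{0,1\}^\omega$, let $w_z$ extend $I$ and agree on the rest of $B_{ijk}$ with $h_i$ or $h_j$, according as $g_k(z)$ is $1$ or $0$. The solutions of $I$ are exactly the $w_z$ with $\pi(w_z)=z$. Now $\pi(w_z)(k)$ is $\bar I(k)$ if this is defined, and $g_k(z)$ otherwise. So $\pi(w_z)=z$ iff $z$ solves $\bar I$ under $g$, which proves the claim.

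Give the variables outside all the $B_{ij}$ constant equations. The blocks do not interact, so the resulting remote system $G^0$ on $L$ has unique solutions.

\smallskip\noindent{\em Step 3: the remaining variables.} Let $H_i$ be the set of worlds on $L$ that initially agree with $h_i$ at the elements of $B_i$. Membership in $H_i$ depends only on the germ. The $H_i$ are pairwise disjoint, because $h_i$ and $h_j$ differ throughout the coinitial set $B_{ij}$. Define
$$G_a(w)=\begin{cases}F_a(h_i)&\mbox{if $w\in H_i$ and $a\notin B_i$,}\\ G^0_a(w)&\mbox{otherwise.}\end{cases}$$
This system is remote. It satisfies (b) for $h_i$, on $B_i$ by Step 2 and off $B_i$ by definition.

For (a), let $v$ be the solution of $I$ under $G^0$. Outside the $H_i$ the two systems agree, so the only possible solution there is $v$, and it is one if it lies there. On $H_i$, the equations for $B_i$ are those of $G^0$, and they involve only $B_i$. So a solution in $H_i$ agrees with $v$ on $B_i$, which forces $v\in H_i$. Its remaining values are determined by $I$ and the constants $F_a(h_i)$. Conversely, if $v\in H_i$, the world so determined lies in $H_i$ and is a solution. In every case there is exactly one solution.
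\end{proof}

Completeness of $\AX_{\rm rec}$ follows from Lemma~\ref{henkin} and the next lemma.

\begin{lemma}
Every countable, closed, acyclic, single-valued partial model has a completion in $\Trec$.
\end{lemma}
\begin{proof}
Use (\ref{ext}), with $G^u$ given by Lemma~\ref{germ} when $D-\dom u$ has no least element, and constant otherwise. It suffices to show that every intervention $I$ has exactly one solution, since a definable one already has a solution in $W$.

\smallskip\noindent{\em Existence.} The empty function is a partial solution, and so is the union of a chain of partial solutions. Let $u$ be a maximal one, and put $L=D-\dom u$. If $L$ is empty, we are done. Otherwise extend $u$ to a world $w$ by the solution of $I|_L$ under $G^u$. If $C(w)=\dom u$, then $w$ solves $I$, by (\ref{ext}).

If not, some $h\in W$ extends $u$ and agrees with $w$ initially on $L$. If $L$ has a least element $a$, then adding the value $I(a)$ or $F_a(h)$, as appropriate, extends $u$ to a longer partial solution. If $L$ has no least element, then, by (b), the restriction of $w$ to a longer initial segment is a partial solution. Both cases contradict maximality.

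\smallskip\noindent{\em Uniqueness.} Suppose that $v\ne w$ both solve $I$. Let $C$ be the largest initial segment on which they agree, and put $L=D-C$. By acyclicity $L$ has no least element, and $v$ and $w$ have different germs on $L$. If $C\not\subseteq C(v)$, then $C(v)=C(w)\subseteq C$. Beyond $C(v)$, both worlds then solve $I$ under the same system with unique solutions, so $v=w$. Hence $u=v|_C$ is known.

I claim that $v$ initially satisfies the equations of $G^u$ at the variables not set by $I$. If $C(v)=C$, this follows from (\ref{ext}). Otherwise $v$ initially agrees with some $h\in W$ extending $u$, and it follows from (b). Now let $v'$ be the world on $L$ that extends $I|_L$ and has value $G^u_a(v|_L)$ at every other $a$. By the claim, $v'$ has the same germ as $v$. Since $G^u$ is remote, $v'$ is the solution of $I|_L$ under $G^u$. The same argument applies to $w$. So $v$ and $w$ have the same germ, a contradiction.
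\end{proof}

\subsection{Acyclic Models}

Without uniqueness there is a further obstacle. A world outside $W$ may be known on all of $D$. Acyclicity then determines all the equations there, and the world may be an unwanted solution. To exclude this, I use a theorem of model theory.

A {\em ranked tree\/} consists of a partial order $N$, a total order $C$ with no greatest element, and a surjection $\rho:N\to C$ that maps $\{m:m\le n\}$ isomorphically onto $\{c:c\le\rho(n)\}$ for each $n\in N$. A {\em branch\/} is a chain that $\rho$ maps onto $C$.

\begin{theorem}[Shelah, 1978]\label{shelah}
Every countable structure in a countable vocabulary has an elementary extension in which every branch of every definable ranked tree is definable. Parameters are allowed in both places.
\end{theorem}

This is a theorem of ZFC. The appendix of Enayat (2024) gives an account, including the contributions of Rubin and Schmerl. The theorem applies to many-sorted structures, by taking the disjoint union of the sorts. (A formula mentions only finitely many sorts. As far as it is concerned, the other elements form a pure set, and quantifiers and parameters from that set can be eliminated.)

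\begin{lemma}\label{branches}
For every countable closed acyclic $P$, there is a closed acyclic $P^*=(\Sig^*,W^*,F^*)$ that satisfies the same sentences and has the following property. If $I$ is definable and $u$ is a partial solution of $I$ with definable domain, then some member of $W^*$ extends $u$.
\end{lemma}
\begin{proof}
Since $\Lfo$ cannot quantify over all of $W$, we divide $W$ into levels over which it can. List $W$ as $w_0,w_1,\ldots$ and the policies as $\alpha_0,\alpha_1,\ldots$. Put $W_0=\{w_0\}$. Let $W_{n+1}$ consist of the members of $W_n$, the world $w_{n+1}$, and all solutions in $W$ of $\alpha_0,\ldots,\alpha_n$ with parameters from $D$ and $W_n$.

Form a structure $\mathcal{M}$ with sorts $D$, $W_n$, and $N_n=\{w_{\preceq a}:w\in W_n,\ a\in D\}$, for $n\in\omega$. It carries $\Sig$, a constant for each $w_n$, and the maps sending $(w,a)\in W_n\times D$ to $w(a)$, $F_a(w)$, and $w_{\preceq a}$. Let $\mathcal{M}^*$ be given by Theorem~\ref{shelah}. Identify the elements of its sorts $W_n^*$ with the worlds that they determine, and put $W^*=\bigcup_nW_n^*$. By elementarity, the equations on the different sorts agree and give an acyclic partial model $P^*$.

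Each formula of $\Lfo$, with its free world variables restricted to level $n$, has a first-order translation that is correct for both $P$ and $P^*$. This follows by induction. We translate $[\alpha_i]_s$ using a quantifier over level $m=\max(i,n)+1$. For each $k$, a first-order sentence says that every solution at level $k$ also occurs at level $m$, and this sentence transfers to $\mathcal{M}^*$. It follows that $P^*$ is closed, that it satisfies the same sentences as $P$, and that $W_{n+1}^*$ is obtained from $W_n^*$ by the rule above.

Conversely, by that rule and induction on $n$, quantification over $W_n^*$ can be expressed by boxes, object quantifiers, and the parameters $w_0,\ldots,w_n$. Elements of $N_n^*$ are represented by pairs $(w,a)$, and the equations are expressed by $\Eq$. So every relation on $D^*$ definable in $\mathcal{M}^*$ is definable in $P^*$.

Now let $u$ and $I$ be as in the statement, with $C=\dom u$. If $C$ is empty or has a greatest element, there is nothing to prove. Otherwise, for $a\in C$, consider the world that agrees with $u$ up to and including $a$, and with $w_0$ afterwards. It lies in $W^*$. It solves the intervention that agrees with $I$ up to and including $a$, and with $w_0$ afterwards. These interventions are denoted by one policy in which only the object parameter $a$ varies. Hence all these worlds lie in a single $W_n^*$.

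The elements of $N_n^*$ whose domains lie in $C$, ordered by inclusion, form a definable ranked tree, and $\{u_{\preceq a}:a\in C\}$ is a branch. So $u$ is definable. By closure, its extension by the values of $w_0$ is in $W^*$.
\end{proof}

To prove completeness of $\AX_{\rm acyc}$, it remains to complete $P^*$. I drop the stars. The construction reverses a familiar strategy for infinite guessing games (see Hardin \& Taylor, 2008), so that the guesses are initially all wrong. For each final segment $L$ with no least element, choose a representative of every germ. If $r$ represents the germ of $w$ and $a$ is not inert, let $G^u_a(w)$ be a value other than $r(a)$, chosen as a function of $r$ and $a$. Every world on $L$ then initially violates all non-inert variables. Use constant systems for the other final segments, and apply (\ref{ext}).

Let $w$ solve a definable $I$. If $C(w)=D$, then $w\in W$, by Lemma~\ref{branches}. Suppose instead that $L=D-C(w)$ is nonempty. Let $S$ be the definable set of non-inert variables outside $\dom I$. There is $b\in L$ such that no element of $S\cap L$ precedes $b$. We can take the least element of $L$ if there is one, and otherwise this follows from the choice of $G^u$. Thus
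$$C'=\{a: a\preceq a'\prec b\mbox{ for some }a'\in S\}$$
is a definable initial segment contained in $C(w)$. By Lemma~\ref{branches}, $w|_{C'}$ is definable. Every other variable before $b$ is inert or set by $I$. So $w_{\preceq b}$ is definable, using $w(b)$ as a parameter, and by closure some member of $W$ extends it. This contradicts $b\notin C(w)$, and finishes the proof of Theorem~\ref{main}. \qed

\subsection{Unique Solutions with Feedback}

\again{pol}{$\AX_{\rm uniq}$ is sound and strongly complete for the sentences of $\Lfo$ with respect to $\Tpol$.}

\begin{proof}
For completeness, apply Lemmas~\ref{henkin} and~\ref{yablo}. A completion of a single-valued partial model is in $\Tpol$.

For soundness, let $T\in\Tpol$, and let $W$ be the nonempty set of solutions of policies without free world variables. If a parameter $s$ of a policy $(x\gets y:\theta)$ is the solution of such a policy $\beta$, we can eliminate it by replacing $\theta$ with $[\beta]_s\theta$. So every policy with parameters from $D$ and $W$ has a unique solution, and that solution lies in $W$. By induction on proofs, every theorem is true in $T$ under all assignments into $D$ and $W$.
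\end{proof}

The lower bounds need a way to build binary models in $\Tun$. The finite ones correspond to the unique sink orientations of cubes (Szab\'o \& Welzl, 2001), and the next lemma is a form of the replacement lemma of Schurr and Szab\'o (2004). I include a proof, since it is needed here in infinite dimension.

The {\em subcube\/} of an intervention $J$ is the set $H$ of worlds extending $J$. It is {\em homogeneous\/} if $F_a$ is constant on $H$ for every $a\in\dom J$. To {\em redirect $H$ towards\/} a world $h\in H$ is to replace $F_a(w)$ by $h(a)$ for all $w\in H$ and $a\notin\dom J$.

\begin{lemma}\label{redirect}
In a binary model in $\Tun$, redirecting any family of pairwise disjoint homogeneous subcubes gives a model in $\Tun$.
\end{lemma}
\begin{proof}
If $F_a$ is replaced at $w$, it is replaced by the same value at the world that differs from $w$ only at $a$. So the result is a causal model. Fix an intervention $I$ and a subcube $H$ of the family, given by $J$. In either model, $w\in H$ solves $I$ iff $I$ and $J$ are compatible, $w$ solves $I\cup J$, and $w$ violates nothing in $\dom J-\dom I$. By homogeneity, the last condition depends neither on $w$ nor on the model. When $I$ and $J$ are compatible, $I\cup J$ has exactly one solution in each model. So $I$ has equally many solutions in $H$ in the two models. Outside the subcubes nothing has changed.
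\end{proof}

\begin{proof}[The model for Lemma~\ref{omega}]
On $\omega$, start with the equations $F_k(w)=1$ iff $w(l)=1$ for all $l<k$. They have unique solutions.

First, for every $n$ and every $v\in\{0,1\}^n$ other than $1^n$, redirect $\{v010^\omega,v110^\omega\}$ towards $v110^\omega$. These subcubes are homogeneous. They are disjoint, since the position of the last $1$ determines $n$. Next consider the disjoint subcubes $H_n=\{v010^\omega:v\in\{0,1\}^n\}$. On $H_n$ we now have $F_n=1$ and $F_k=0$ for $k>n$, so $H_n$ is homogeneous. Redirect it towards $0^{n+1}10^\omega$.

The result is in $\Tun$. The world $0^{n+1}10^\omega$ violates only $n$ and $n+1$, which gives (\ref{n3}). The equations at $1^\omega$ and $1^n0^\omega$ have not changed, which gives (\ref{n1}) and (\ref{n2}).
\end{proof}

\again{second}{Validity of sentences of $\Lfo$ in $\Tun$ is many-one equivalent to validity in full second-order logic. The same holds for the binary models in $\Tun$.}

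\begin{proof}
For the upper bound, note that worlds and interventions are second-order objects over $D$, and a system of equations is a third-order object. So, given $\varphi$, we can compute a sentence of higher-order logic saying that all (binary) unique-solution models over the given structure satisfy $\varphi$. Validity in higher-order logic reduces to second-order validity (Hintikka, 1955).

\smallskip\noindent{\em A sentence for power sets.} The first-order part of the sentence $\sigma$ says the following. Every range is $\{0,1\}$, where $0\ne1$. The domain is the disjoint union of sets $A$, $K$, and $J$. A relation, written $a\in c$, lets each $c\in K$ code a subset of $A$. The set $J$ is in bijection with $(K\times A)\cup\{\infty\}$ and is totally ordered by $<$. When elements of these sets are viewed as variables, I write them as $P_a$, $M_c$, and $Z_j$, and I write a world as $(p,m,z)$. The $Z_j$ play a role like that of the clause variables in Halpern's (2000) NP-hardness proof.

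For $j\in J$ and $b\in\{0,1\}$, let $r_{j,b}(k)$ be $b$ for $k\ge j$ and $1-b$ for $k<j$. These vectors are all distinct. Define worlds $w_{j,b}=(p,m,r_{j,b})$ as follows.
\begin{itemize}
\item If $j=(c,a)$, then $p_a=1$ iff $a\notin c$, and $p$ is $0$ elsewhere. Also $m_c=1-b$, and $m$ is $1$ elsewhere.
\item If $j=\infty$, then $p$ is constantly $0$ and $m$ is constantly $1-b$.
\end{itemize}
The rest of $\sigma$ says that $w_{j,b}$ violates exactly these variables:
\begin{itemize}
\item for $j=(c,a)$: $Z_j$, together with $M_c$ if $b=0$, and $P_a$ if $a\in c$;
\item for $j=\infty$: $Z_\infty$, together with all the $M_c$ if $b=1$.
\end{itemize}
This is expressible using $\Eq$, since $w_{j,b}$ is denoted by a policy with parameters $j$ and $b$.

\smallskip\noindent{\em In a model of $\sigma$ in $\Tun$, every $E\subseteq A$ is coded.} Let $I$ set $P_a$ to $0$ for all $a\notin E$, and let $v$ solve $I$. Lemma~\ref{block}, applied to $w_{\infty,0}$, gives $v(Z_\infty)=1$. Applied to $w_{\infty,1}$, it then gives $v(M_c)=1$ for some $c$.

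Suppose that $c$ and $E$ disagree about some $a$, and put $j=(c,a)$. If $a\notin c$, then $P_a$ is not set by $I$ and not violated by $w_{j,b}$. If $a\in c$, then $P_a$ is $0$ in both $I$ and $w_{j,b}$. In either case $w_{j,b}$ extends $I$ and violates no $P$-variable outside $\dom I$. Lemma~\ref{block}, applied to $w_{j,1}$, gives $v(Z_j)=0$. But then $v$ agrees with $w_{j,0}$ on $\{Z_j,M_c\}$, contradicting the same lemma. So $c$ codes $E$.

\smallskip\noindent{\em For every nonempty $A$, $\sigma$ has a model in $\Tun$.} Let $K$ be the power set of $A$, identify each $p\in\{0,1\}^A$ with a member of $K$, and order $J$ arbitrarily. Put $\gamma(j,p)=c$ if $j=(c,a)$, and $\gamma(\infty,p)=p$. Start with the equations
$$P_a=1,\qquad M_c=1\mbox{ iff }c=p,\qquad Z_j=m_{\gamma(j,p)}.$$
Solving for $P$, $M$, and $Z$ in turn shows that this model is in $\Tun$. Apply Lemma~\ref{redirect} three times.

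\begin{enumerate}
\item Fix $p$ and $m$, and write $g_k=m_{\gamma(k,p)}$. For each $j$, let $b=1-g_j$. Take the subcube that fixes $p$, $m$, and $z_j=b$, and also fixes $z_k=g_k$ for every $k$ with $r_{j,b}(k)=g_k$. Redirect it towards $(p,m,r_{j,b})$. All equations are constant on these subcubes, so they are homogeneous.

For disjointness, suppose that the subcubes for $j<k$ and the same $p,m$ meet, and put $b=1-g_j$ and $b'=1-g_k$. The first cannot fix $z_k=g_k$, so $b'=r_{j,b}(k)=b$. The second cannot fix $z_j=g_j$, so $b=r_{k,b'}(j)=1-b'$. This is impossible.

After this step, whenever $m_{\gamma(j,p)}=1-b$, the only $Z$-variable violated by $(p,m,r_{j,b})$ is $Z_j$.

\item For each $p$, $j$, and $b$, take the subcube that fixes $p$, $z=r_{j,b}$, and $m_{\gamma(j,p)}=1-b$. Redirect it towards the world where all other $M$-variables are $1$. These subcubes are disjoint. They are homogeneous by step 1, and because the equations for $P$ and $M$ depend only on $p$.

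\item For each $j$ and $b$, take the subcube through $w_{j,b}$ that fixes $m$ and $z$, and also fixes $p_a$ if $j=(c,a)$. Redirect it towards $w_{j,b}$. These subcubes are disjoint, and each is covered by subcubes from step 2 with the same $j$ and $b$. So the equations for $Z$ are constant on it, as are those for $P$. If $j=\infty$, all the equations for $M$ give $1$ there. If $j=(c,a)$, then $p\ne c$ throughout, so the equation for $M_c$ gives $0$ and the others give $1$. Hence the subcubes are homogeneous.
\end{enumerate}
At $w_{j,b}$, the equations for $M$ and $Z$ are now as just described. Those for $P$ give $0$, except that the equation for $P_a$ gives $1$ when $j=(c,a)$. The violated variables are therefore exactly those required by $\sigma$.

\smallskip\noindent{\em The reduction.} Let $\psi$ be a second-order sentence. We may assume that it has no nonlogical symbols and that all its second-order variables range over relations of one arity $n$. Let $\chi$ be a first-order sentence saying that $n$ given functions identify $A$ with $B^n$ for a nonempty set $B$. Obtain $\psi'$ from $\psi$ by letting individual variables range over $B$ and relation variables over $K$, with $\in$ expressing membership of tuples. In every model of $\sigma\wedge\chi$ in $\Tun$, all relations on $B$ are coded, so $\psi'$ holds iff $\psi$ is true of $B$. Such models are binary, and they exist for $B$ of every nonzero cardinality. Hence $\psi$ is valid iff $(\sigma\wedge\chi)\imp\psi'$ is valid in $\Tun$.
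\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abadi, M., \& Halpern, J.~Y. (1994). Decidability and expressiveness for first-order logics of probability. {\em Information and Computation}, 112(1), 1--36.
\item Briggs, R. (2012). Interventionist counterfactuals. {\em Philosophical Studies}, 160(1), 139--166.
\item Enayat, A. (2024). Models of set theory: extensions and dead-ends. arXiv:2406.14790.
\item Galles, D., \& Pearl, J. (1998). An axiomatic characterization of causal counterfactuals. {\em Foundations of Science}, 3(1), 151--182.
\item Halpern, J.~Y. (2000). Axiomatizing causal reasoning. {\em Journal of Artificial Intelligence Research}, 12, 317--337.
\item Halpern, J.~Y. (2013). From causal models to counterfactual structures. {\em Review of Symbolic Logic}, 6(2), 305--322.
\item Halpern, J.~Y., \& Peters, S. (2022). Reasoning about causal models with infinitely many variables. In {\em Proc.\ AAAI 2022}. arXiv:2112.11362.
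\item Hardin, C.~S., \& Taylor, A.~D. (2008). A peculiar connection between the axiom of choice and predicting the future. {\em American Mathematical Monthly}, 115(2), 91--96.
\item Henkin, L. (1950). Completeness in the theory of types. {\em Journal of Symbolic Logic}, 15(2), 81--91.
\item Hintikka, J. (1955). Reductions in the theory of types. {\em Acta Philosophica Fennica}, 8, 57--115.
\item Ibeling, D., \& Icard, T. (2019). On open-universe causal reasoning. In {\em Proc.\ UAI 2019}. arXiv:1907.02170.
\item Kocurek, A.~W., Walsh, J., \& Weiss, Y. (2026). Stalnaker's logical problem of conditionals is unsolvable. arXiv:2608.07387.
\item Liu, D., Khan, S.~M., Belle, V., \& Lesp\'erance, Y. (2026). An epistemic first-order modal logic for actual causality. arXiv:2612.18425.
\item Pearl, J. (2001). Direct and indirect effects. In {\em Proc.\ UAI 2001}, pp.~411--420.
\item Schurr, I., \& Szab\'o, T. (2004). Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. {\em Discrete and Computational Geometry}, 31, 627--642.
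\item Shelah, S. (1978). Models with second order properties II. Trees with no undefined branches. {\em Annals of Mathematical Logic}, 14, 73--87.
\item Szab\'o, T., \& Welzl, E. (2001). Unique sink orientations of cubes. In {\em Proc.\ FOCS 2001}, pp.~547--555.
\item V\"a\"an\"anen, J. (2001). Second-order logic and foundations of mathematics. {\em Bulletin of Symbolic Logic}, 7(4), 504--520.
\item Yablo, S. (1993). Paradox without self-reference. {\em Analysis}, 53(4), 251--252.
\end{list}
\end{document}
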